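\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=26mm]{geometry}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{restated}{Theorem~\ref{thm:main} (restated)}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\enspace\ignorespaces}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\e}{\mathbf e}
\newcommand{\R}{\mathbb R}
\title{A Tight Lower Bound for the Heavy-Ball Method\\on Smooth Convex Functions, for Every Output Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Can predetermined momentum make the Heavy-Ball method faster than gradient descent with well-chosen step sizes on smooth convex objectives? We show that it gains at most a constant factor. Given any horizon $T$ and any nonnegative step sizes and momenta, we construct a convex $1$-smooth objective, with initialization distance at most one, on which
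\[
f(x_T)-f^\star\ge c\,T^{-s},\qquad s=\log_2(1+\sqrt2)=1.2715\ldots,
\]
where $c>0$ is absolute. This improves the $\Omega(T^{-1.618\ldots}/\log T)$ bound of Ma and Zhang and matches the Silver stepsize schedule, with no logarithmic or subpolynomial loss. The same bound holds for the best iterate, for every average of the iterates, and for any other output computed from the observed values and gradients.
\end{abstract}

\section{Introduction}
Two devices improve on the $O(T^{-1})$ rate of gradient descent (GD) for smooth convex minimization. Momentum, in the form used by \citet{nesterov}, gives $O(T^{-2})$. Long steps fixed in advance give $O(T^{-s})$, with $s=\log_2(1+\sqrt2)$ \citep{silver}. The Heavy-Ball method of \citet{polyak}, run with time-varying parameters, has access to both. \citet{mazhang} proved that its last iterate has worst-case error $\Omega(T^{-\alpha}/\log T)$, where $\alpha=(1+\sqrt5)/2$, and left open the range between $s$ and $\alpha$.

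We ask for the exact order of the optimal rate. We also ask whether the obstruction is specific to the last iterate, since averaging might remove the oscillations that momentum creates.

We answer both questions. The optimal rate is $\Theta(T^{-s})$, and no processing of the output improves it. For each schedule we construct two objectives that the method cannot distinguish, such that no point is accurate for both. The momenta may be any nonnegative numbers, including numbers larger than one.

The difficulty is that the exponent $s$ leaves no room for loss. Hard instances pass motion along a chain of coordinates. A fixed loss per transfer changes the exponent, and even a relative loss $1/\log\lambda$ at steps of size $\lambda$ accumulates to a power of $\log T$. Lossless trajectories are known for GD \citep{jeong}, but they rely on exact cancellations, which momentum disturbs.

Our proof rests on a dichotomy at each scale. If large step weight is spread over a period in which velocity persists, a suitable convex function amplifies the velocity by a polynomial factor. Otherwise the method stays polynomially close to GD. In the second case it can follow a lossless trajectory for long enough that the cost of leaving that trajectory is summable over scales.

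\subsection{Related work}
\paragraph{The Heavy-Ball method and acceleration.}
\citet{ghadimi} prove an $O(T^{-1})$ rate for averaged iterates. For constant parameters and strongly convex objectives, \citet{lessard} exhibit a cycle and \citet{goujaud} rule out acceleration. To our knowledge, the bound of \citet{mazhang}, which concerns the last iterate and momenta in $[0,1)$, is the strongest published one for arbitrary predetermined schedules. \citet{hezhang} obtain $O(T^{-3/2})$ in expectation with randomized schedules. Our theorem shows that no deterministic nonnegative schedule attains that rate.

\paragraph{Predetermined gradient descent.}
Following \citet{machen} and \citet{jung}, \citet{yeliu} proved the lower bound $T^{-s-o(1)}$ for GD. \citet{jeong} then proved $\Omega(T^{-s})$, even for step sizes of either sign. These results concern zero momentum.

\paragraph{Checkpoint chains and borrowed ideas.}
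Chains of local functions come from \citet{jung}, Moreau envelopes in this setting from \citet{machen}, and the gradual turning of a gradient into a fresh coordinate from \citet{yeliu}. Terminal weights and remaining displacement are due to \citet{mazhang}. Section~\ref{sec:select} adapts three ideas of \citet{jeong}: averaging over thresholds, a stable inequality with equality at the Silver proportions, and an orthogonal sum of scalar trajectories over five partitions. We prove the forms we need. Lemma~\ref{lem:amp} uses the fact that nearly symmetric maps are monotone on short cycles, which goes back to \citet{asplund}. The new parts are the amplification lemma, the transfer of lossless trajectories to Heavy Ball, and the extension to all outputs.

\section{Main result}
\subsection{Setting and worst-case error}
Fix $T\ge1$ and deterministic schedules $\eta,\beta\in[0,\infty)^T$. They may depend on $T$ but not on the objective. The method is
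\begin{equation}\label{eq:hb}
x_{-1}=x_0,\qquad x_{t+1}=x_t-\eta_t\nabla f(x_t)+\beta_t(x_t-x_{t-1}),\quad 0\le t<T.
\end{equation}
Let $\mathscr F_d$ be the class of convex functions on $\R^d$ that have a minimizer and a $1$-Lipschitz gradient. Let $R_T(\eta,\beta)$ be the supremum of $f(x_T)-f^\star$ over all $d$, all $f\in\mathscr F_d$, and all $x_0$ within distance one of a minimizer. We write
\[
\rho=1+\sqrt2,\qquad s=\log_2\rho,\qquad \theta=1/s=0.7864\ldots,
\]
so that $\rho^2=2\rho+1$ and $\rho^\theta=2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\subsection{Main theorem}
\begin{theorem}[Tight lower bound for predetermined Heavy Ball]\label{thm:main}
There is an absolute $c>0$ with the following property. For every $T\ge1$ and $\eta,\beta\in[0,\infty)^T$, there are a point $x_0$ and functions $f_+,f_-\in\mathscr F_{T+1}$, each with minimum zero and a minimizer within distance one of $x_0$, such that:
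\begin{enumerate}[label=(\alph*)]
\item the two functions generate the same iterates in \eqref{eq:hb} and have the same values and gradients at $x_0,\dots,x_{T-1}$;
\item $f_\pm(x)\ge cT^{-s}$ for every $x\in x_0+\operatorname{span}\{\nabla f_\pm(x_t):t<T\}$;
\item $\max\{f_+(x),f_-(x)\}\ge cT^{-s}$ for every $x\in\R^{T+1}$.
\end{enumerate}
\end{theorem}
Part (b) covers $x_0,\dots,x_T$ and all their averages. By (a) and (c), any output rule based on the observed values and gradients has error at least $cT^{-s}$ on one of the two functions. For a randomized rule this happens with probability at least $1/2$. For $L$-smooth objectives and initialization distance $r$, the bound is multiplied by $Lr^2$.

\citet{silver} give positive step sizes with $R_T(\eta,0)\le CT^{-s}$ whenever $T+1$ is a power of two. Padding with zero steps yields the following.
\begin{corollary}
For all $T\ge1$, we have $cT^{-s}\le\inf_{\eta,\beta\ge0}R_T(\eta,\beta)\le CT^{-s}$. The same holds with momenta restricted to $[0,1)$.
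\end{corollary}

\subsection{Proof roadmap}
Section~\ref{sec:static} introduces relays, which are local functions that pass motion to a fresh coordinate. Section~\ref{sec:select} selects checkpoints in an idealized model without momentum. Section~\ref{sec:local} shows that Heavy Ball realizes the idealized gains except on rare stretches. Section~\ref{sec:global} deduces that any time interval carrying weight $AT^s$, for a large constant $A$, can double the motion. Section~\ref{sec:main} uses repeated doubling to keep all iterates inaccurate at once.

We use standard facts about the Moreau envelope $f(x)=\min_y\{F(y)+\|x-y\|^2/2\}$ of a finite maximum $F$ of affine functions. It is convex and $1$-smooth, it has the same minimum and minimizers as $F$, and its gradients lie in the convex hull of the slopes. If $g\in\partial F(y)$, then $\nabla f(y+g)=g$ and $f(y+g)=F(y)+\|g\|^2/2$. We write $\phi_\delta$ for the one-sided Huber function, defined by $\phi_\delta(0)=0$ and $\phi_\delta'(\xi)=\min\{\max\{\xi,0\},\delta\}$.

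\section{Static relay chains for Heavy Ball}\label{sec:static}
\subsection{Real time, logarithmic time, and mass}
Suppose that all momenta are positive; zero momenta are recovered by a limit in Section~\ref{sec:main}. Put $\tau_0=0$ and $\tau_{t+1}-\tau_t=\beta_1\cdots\beta_t$. Let $w$ be the measure with an atom of weight $\eta_t/(\tau_{t+1}-\tau_t)$ at each $\tau_t$, $t<T$. Then $x_t=x(\tau_t)$, where the piecewise linear path $x$ solves
\begin{equation}\label{eq:string}
x''=-\nabla f(x)\,w .
\end{equation}
We call $\tau$ \emph{real time} and take $x'$ right-continuous. Multiplying $\tau$ and dividing $w$ by the same constant preserves \eqref{eq:string}. Replacing $f$ by $D^2f(\cdot/D)$ multiplies trajectories by $D$ and preserves smoothness.

Fix a real time $H$, the \emph{deadline}. For $\tau<H$ define
\[
u=-\log(H-\tau),\qquad z=x+(H-\tau)x',\qquad h=(H-\tau)\,w.
\]
We call $u$ \emph{log-time} and $h$ \emph{mass}. The vector $z-x$ is the displacement that the present velocity would produce by the deadline. With $g(v)=\nabla f(x(v))$, and everything expressed in log-time,
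\begin{equation}\label{eq:log}
\begin{aligned}
z(u)&=z(u_0)-\int_{(u_0,u]}g\,dh,\\
x(u)&=z(u_0)+e^{u_0-u}\bigl(x(u_0)-z(u_0)\bigr)-\int_{(u_0,u]}(1-e^{v-u})\,g(v)\,dh(v).
\end{aligned}
\end{equation}

\subsection{Relays and chains}
A \emph{relay} on a log-time interval $[u,u']$ consists of a Euclidean space, orthonormal vectors $\e,\e'$, and a convex $1$-smooth function $\phi\ge0$ with two properties.
\begin{enumerate}[label=(R\arabic*)]
\item $\phi(0)=0$, and $\ip{\nabla\phi}{\e}\ge0\ge\ip{\nabla\phi}{\e'}$ everywhere.
\item The trajectory of $\phi$ with $(x,z)=(0,\e)$ at time $u$ satisfies, at time $u'$,
\[
\Gamma:=\ip{z-x}{\e'}>0,\qquad \phi(x)=\phi(z-\Gamma\e')=0,\qquad \ip z\e\ge0 .
\]
\end{enumerate}
The number $\Gamma$ is its \emph{gain}. A \emph{chain} on an interval is a finite list of relays on subintervals with disjoint interiors. Its gain is the product of their gains times $e^{-\iota}$, where $\iota$ is the log-time they leave uncovered. Gains multiply under concatenation. The \emph{velocity gain} of a chain on $[u,u']$ is its gain times $e^{u'-u}$.

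\begin{lemma}[Static realization]\label{lem:static}
Given a chain on $[u,u']$ with gain $\Gamma$ and a number $D>0$, there are unit vectors $\e,\e'$ and a convex $f\ge0$ with $f(0)=0$ and $\ip{\nabla f}{\e'}\le0$ everywhere, such that the trajectory with $(x,z)=(0,D\e)$ at time $u$ has $\ip{z-x}{\e'}=\Gamma D$ at time $u'$. The coordinate $\ip x{\e'}$ is nondecreasing along this trajectory. The sum of $f$ and any convex $1$-smooth function of $\ip x{\e'}$ is $2$-smooth.
\end{lemma}

\subsection{Two basic constructions}
The first construction crosses an arbitrary stretch of the schedule, at a price.
\begin{lemma}[Huber link]\label{lem:link}
There is an absolute $C_*$ such that the following holds. Let $0<d\le1$, $u'-u\ge3d$, and $a=h[u'-2d,u'-d]\ge C_*/d$. Then some relay on $[u,u']$ has gain at least $r^{3/2}/(1+r)$, where
\[
r=c\,(1-e^{u-u'})\,\frac aP,\qquad P=\int_{(u,u']}(1-e^{v-u'})\,dh(v).
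\]
\end{lemma}
The second exploits persistent velocity. Write $3J$ for the interval with the same center as $J$ and three times its length.
\begin{lemma}[Amplification]\label{lem:amp}
There are absolute $c_0,M_0>0$ such that the following holds. Let $J$ be a real-time interval such that $3J$ ends before the deadline and contains at most $n$ atoms. If $M=|J|\,w(J)\ge\max\{n^{5/4},M_0\}$, then some chain on $3J$ has velocity gain at least $M^{c_0}\ge8$.
\end{lemma}
What matters is that $5/4<s$. The three lemmas are proved in Appendix~\ref{app:relay}.

\section{Threshold checkpoint selection}\label{sec:select}
This section concerns a finite sequence of nonnegative masses $a_j$, at most $n$ of which are positive.

\subsection{A potential for merging blocks}
At \emph{threshold} $\lambda>0$, the entries with $a_j>\lambda$ are \emph{checkpoints}; let $N(\lambda)$ be their number. They separate the other entries into $N(\lambda)+1$ possibly empty \emph{blocks} $B$, of masses $X_B$. Put
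\[
\chi=(2-\sqrt2)\theta,\qquad \varphi(x)=\bar x^{\theta}-\chi\log\bar x\quad\text{with }\bar x=\max\{x,1/3\},
\]
and let $\Delta(x,y)=\min\{1,|x-\rho|+|y-\rho|\}$. The next lemma is a variant of the stability estimate of \citet{jeong}.
\begin{lemma}[Silver inequality]\label{lem:silver}
For $x,y\ge0$ we have $\varphi(x)\ge c(1+x^\theta)$ and
\[
D(x,y):=\varphi(x)+\varphi(y)-\varphi(x+y+1)\ge c\,\Delta(x,y)^2\bigl(1+\min\{x,y\}^\theta\bigr).
\]
\end{lemma}
Define
\[
V(\lambda)=\lambda^\theta\Bigl[\chi\sum_{a_j>\lambda}\log\frac{a_j}\lambda+\sum_B\varphi\Bigl(\frac{X_B}\lambda\Bigr)\Bigr],\qquad V_*=\sup_{\lambda\le n^s}V(\lambda).
\]
The lower bound on $\varphi$ gives, for $\lambda\le n^s$,
\begin{equation}\label{eq:Vcontrols}
N(\lambda)+1+\sum_B(X_B/\lambda)^\theta+\sum_{a_j>\lambda}\log(a_j/\lambda)\le CV_*\lambda^{-\theta}.
\end{equation}
Taking $\lambda=n^s$ and using subadditivity of $\log(1+x)$, we get
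\begin{equation}\label{eq:Vlower}
V_*\ge cn\log\Bigl(2+n^{-s}\sum_ja_j\Bigr).
\end{equation}
As $\lambda$ increases, checkpoints disappear one at a time, with ties broken arbitrarily. The disappearance of entry $v$ merges two blocks, of masses $x_v,y_v$, into one of mass $X_v=x_v+a_v+y_v$. These merges form a binary tree. Put $\Delta_v=\Delta(x_v/a_v,y_v/a_v)$.

\subsection{Units and runs}
Fix a large threshold $\lambda$. Throughout the paper, $k=\log\lambda$. Blocks at threshold $\lambda$ are \emph{fine}, and blocks at threshold $\rho^2\lambda$ are \emph{coarse}. Let $\varepsilon_0$ be a small absolute constant. A coarse block of mass $X$, other than the last one, is \emph{Silver} if:
\begin{itemize}
\item it has exactly three entries above $\lambda$, and the middle one alone exceeds $\rho\lambda$;
\item these three entries have $\Delta_v\le\varepsilon_0$;
\item the checkpoint preceding it, if any, has mass at least $X/4$.
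\end{itemize}
Let $b_1,b_2,b_3$ be the three entries. Give the five sets
\[
\pi=\varnothing,\ \{2\},\ \{1,2\},\ \{2,3\},\ \{1,2,3\}\qquad\text{the weights}\qquad m_\pi=\tfrac16,\ \tfrac26,\ \tfrac16,\ \tfrac16,\ \tfrac16 .
\]
Removing the entries $b_i$, $i\in\pi$, splits the block into parts. Let $o_\pi$ be $\prod_{i\in\pi}b_i$ divided by the product of the masses of the parts, and put
\begin{equation}\label{eq:delta}
\delta=\Bigl(\sum_\pi m_\pi o_\pi\Big/\sum_\pi m_\pi o_\pi^{-1}\Bigr)^{1/2}.
\end{equation}
A Silver block together with the next checkpoint, of mass $a$, is a \emph{Silver unit}, with \emph{score} $\log(a\delta)$.

Any other coarse block can be split at its entries above $\rho^i\lambda$, for $i=0$, $1$ or $2$. Each resulting block, of mass $X$, forms a \emph{plain unit} with the next checkpoint, of mass $a$. Its score is $\log(a/\max\{X,\lambda/3\})$. The last block of the whole sequence forms no unit. In each coarse block we choose the $i$ with the largest total score.

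We group the units into \emph{runs}. Each plain unit is a run. Each maximal string of Silver units is cut into runs of $\lceil k^{0.6}\rceil$ units, the last possibly shorter. The score of a run is the sum of the scores of its units.

\begin{lemma}[Lossless trajectories]\label{lem:five}
Let $a_1,\dots,a_{L+1}$ be the entries of a run of Silver units. There are a unit vector $y_1$ and vectors $g_j$ such that, with $y_{j+1}=y_j-a_jg_j$,
\begin{equation}\label{eq:core}
y_{L+1}=0,\qquad \ip{y_i}{g_i}\ge\max\{0,\ip{y_i}{g_j}\},\qquad\ip{y_1}{g_j}\ge0\qquad(i,j\le L+1).
\end{equation}
The vector $g_j$ changes only after entries above $\lambda$, and $\log(a_{L+1}\|g_{L+1}\|)$ is the score of the run. Within each unit, $\lambda\|g_j\|$ is within constant factors of the exponential of the total score of the earlier units of the run.
\end{lemma}

\subsection{The selection inequality}
Let $\Sigma(\lambda)$ be the total score and $N_{\rm run}(\lambda)$ the number of runs. Realizing a run will cost $O(k^{-0.6})$ in score. On average over thresholds, this cost is affordable.
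\begin{proposition}[Checkpoint selection]\label{prop:select}
Choose $\bar\lambda\le n^s$ with $V(\bar\lambda)\ge V_*/2$. For every $C_1$, if $\lambda_0$ is sufficiently large in terms of $C_1$ and $n^s\ge\lambda_0^2$, then
\[
\int_{\lambda_0<\lambda<\bar\lambda}\bigl[\Sigma(\lambda)-C_1k^{-0.6}N_{\rm run}(\lambda)\bigr]\,d(\lambda^\theta)\ge cV_*-C(\lambda_0)\,n .
\]
\end{proposition}
Appendix~\ref{app:select} proves the three statements of this section.

\section{Small gains force local regularity}\label{sec:local}
The central estimate is the following.
\begin{proposition}[Mass forces gain]\label{prop:mass}
Fix $0<\omega\le1/10$ and $C_0\ge1$. For all sufficiently large $A$ and all $n\ge n_0(A)$, the following holds. Suppose that a log-time interval $[u_-,u_+]$ contains at most $n$ atoms, and that
\[
h[u_-,u_+]\le C_0An^s,\qquad h[u_-+10\omega,u_+-10\omega]\ge An^s/3 .
\]
Then some chain on an interval $[u_-,u]$, with $u\le u_+$, has gain at least $4$.
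\end{proposition}
We will apply it with absolute $\omega$ and $C_0$, so constants may depend on these two numbers. They do not depend on $A$. \emph{Until the proof is completed in Section~\ref{sec:global}, assume that no such chain exists.}

\subsection{Windows and good runs}
Tile $[u_-,u_+]$ from the left by cells of length $\omega$, discarding an incomplete last cell. In each cell, mark the midpoint of a half of smaller mass. The half-open intervals between consecutive marks are \emph{windows}; their lengths lie in $[\omega/2,3\omega/2]$. All windows but the first three and the last three are \emph{inner}. The two remaining parts of $[u_-,u_+]$ are the \emph{margins}.

Apply Section~\ref{sec:select} to the masses $a_j$ of the inner windows. They sum to at least $An^s/3$. Fix $\lambda\in[\lambda_0,n^s]$, where $\lambda_0$ is a large constant, and put
\[
\nu=\min\{c_0/100,\,1/1000\},\qquad d=\lambda^{-\nu},\qquad N_*=V_*\lambda^{-\theta}.
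\]
A grid interval $(id,(i+1)d]$, $i\in\mathbb Z$, is \emph{heavy} if its mass is at least $\lambda^{1-3\nu}$. The \emph{neighborhood} of a run consists of its windows and two more on each side. Its \emph{span} has three more on each side. A run is \emph{good} if:
\begin{enumerate}[label=(G\arabic*)]
\item its span has mass at most $\lambda k^{10}$;
\item its span has at most $\lambda^{0.79}$ atoms;
\item its windows of mass at most $\lambda e^{-k^{0.8}}$ have total mass at most $\lambda e^{-k^{0.7}}$;
\item no two heavy intervals in its neighborhood are separated by a gap of length in $[3d,\nu k]$.
\end{enumerate}
Otherwise it is \emph{bad}.

Under (G2), a heavy interval in the neighborhood corresponds to a real-time interval $J$ with $|J|w(J)\ge\lambda^{1-4\nu}/2\ge(\lambda^{0.79})^{5/4}$. Thus Lemma~\ref{lem:amp} gives
\begin{equation}\label{eq:bonus}
\text{a chain with velocity gain at least $\lambda^{c_0/2}$, within log-distance $2d$ of that interval.}
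\end{equation}
In particular, if the first run is good, then no heavy interval in its neighborhood begins earlier than $\nu k$ after the start of the first inner window. Otherwise, waiting and then using \eqref{eq:bonus} would give gain $c\lambda^{c_0/2-\nu}>4$.

\begin{lemma}[Realization of good runs]\label{lem:good}
Each good run has a relay with $\log\Gamma\ge\text{score}-C_1k^{-0.6}$, where $C_1$ is absolute. The relay ends inside the last window of the run, and relays of consecutive good runs abut. For the first run, the relay starts where the first inner window starts. For any other run, it starts at a time $u$ in the preceding checkpoint window, at least $\omega/5$ after that window begins, and $h[u-2k^{-2},u-k^{-2}]\ge\lambda/2$.
\end{lemma}
Appendix~\ref{app:good} gives the proof. It modifies the trajectory \eqref{eq:core} so that the gradient is locally constant near each visited point, and then shows that Heavy Ball stays near those points.

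\subsection{Bad runs are rare}
Call the fine blocks, the windows of mass above $\lambda$, and the two margins \emph{segments}. They partition $[u_-,u_+]$. Let $W$ be the sum of $\sqrt{m/\lambda}$ over their masses $m$. We claim that
\begin{equation}\label{eq:W}
W\le CkN_* .
\end{equation}
By \eqref{eq:Vcontrols} and $\theta>1/2$, the blocks contribute at most $CN_*$. So do the windows with $\lambda<a_j\le n^s$, by summing the bound on $N$ over dyadic ranges. At most $CA$ segments remain, and they contribute at most $CA^{3/2}(n^s/\lambda)^{1/2}$. For $n\ge n_0(A)$ this is at most $k(n^s/\lambda)^\theta$, because $\lambda$ or $n^s/\lambda$ is at least $n^{s/2}$. Since $V_*\ge cn$, this proves \eqref{eq:W}.

Consider $r\ge1$ intervals with masses $m_i$, such that each segment meets at most seven of them. Subadditivity of the square root and Jensen's inequality give
\begin{equation}\label{eq:jensen}
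\sum_i\sqrt{m_i/\lambda}\le7W,\qquad\sum_i\log(2+m_i/\lambda)\le Cr\log(2+W/r).
\end{equation}
The last expression is increasing in $r$.

\begin{lemma}\label{lem:bad}
There are at most $Ck^{-4}N_*$ bad runs.
\end{lemma}
\begin{proof}
Each segment meets at most seven spans. Hence at most $7W/k^5$ runs violate (G1), and at most $7n\lambda^{-0.79}\le CN_*\lambda^{\theta-0.79}$ violate (G2). Put $\lambda_1=\lambda e^{-k^{0.8}}$. Then
\[
\sum_{a_j\le\lambda_1}a_j\le\int_0^{\lambda_1}N(t)\,dt\le CV_*\lambda_1^{1-\theta},
\]
so at most $CN_*\exp(k^{0.7}-(1-\theta)k^{0.8})$ runs violate (G3).

Among the runs that satisfy (G2) and violate (G4), choose every seventh, starting with the first. Suppose that $r\ge1$ are chosen. Their spans are disjoint. Build a chain from $u_-$ by doing the following for each chosen run in turn. Use Lemma~\ref{lem:link} to reach the time $d$ after the first of its two heavy intervals. Wait for at most $\nu k$. Then apply \eqref{eq:bonus} to the second.

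If the $i$th link covers mass $m_i$, these three operations have logarithmic gain at least
\[
-\tfrac92\nu k-C\log(2+m_i/\lambda)-\nu k+c_0k/2\ \ge\ c_0k/4-C\log(2+m_i/\lambda).
\]
Each segment meets at most two of the links. The whole chain has gain below $4$, so \eqref{eq:jensen} gives $c_0k/4\le C\log(2+W/r)$. Thus $r\le We^{-ck}$. Each of the four counts is $O(k^{-4}N_*)$.
\end{proof}

\section{Constructing the global chain}\label{sec:global}
\subsection{Summing over thresholds}
\begin{proof}[Proof of Proposition~\ref{prop:mass}]
Fix $\lambda\in[\lambda_0,n^s]$ and wait until the first inner window. Use Lemma~\ref{lem:good} on every good run. Cross each maximal string of bad runs that precedes a good run by one Huber link, applying Lemma~\ref{lem:link} with $k^{-2}$ in place of $d$. If this link covers mass $m$, its logarithmic gain is at least $-C\log(2+m/\lambda)$. Stop after the last good run.

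By Lemma~\ref{lem:bad}, \eqref{eq:W} and \eqref{eq:jensen}, the links lose at most $Ck^{-3}N_*$ in total. The bad runs contain at most $Ck^{-3.4}N_*$ units, and a unit ending in a checkpoint of mass $a$ has score at most $C\log(2+a/\lambda)$. By \eqref{eq:jensen}, their total score is also at most $Ck^{-3}N_*$. Since the chain has gain below $4$,
\[
\Sigma(\lambda)-C_1k^{-0.6}N_{\rm run}(\lambda)\le C+Ck^{-3}V_*\lambda^{-\theta}.
\]
Integrating and using Proposition~\ref{prop:select} gives
\[
cV_*\le C(\lambda_0)n+C(\log\lambda_0)^{-2}V_* .
\]
For a large constant $\lambda_0$, we obtain $V_*\le Cn$ with $C$ independent of $A$. But \eqref{eq:Vlower} gives $V_*\ge cn\log(2+A/3)$. This is a contradiction for large $A$.
\end{proof}

\subsection{Doubling for every deadline}
To treat all iterates we need a measure of weight that does not depend on the deadline. For a real-time interval put
\[
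Q[p,q]=\int_{[p,q]}\min\{\tau-p,\,q-\tau\}\,dw(\tau).
\]
This is continuous in $p,q$ and monotone under inclusion.
\begin{proposition}[Doubling]\label{prop:double}
There are absolute $A,n_0\ge1$ such that the following holds. Suppose that $w$ has at most $n$ atoms, $n\ge n_0$, and $Q[p,q]=An^s$. For every deadline $H\ge q$, there is a chain with gain at least $2$ on some interval $[p,p']$ with $p'\le q$ and $p'<H$.
\end{proposition}
\begin{proof}
Put $\Lambda=An^s$ and normalize $p=0$, $H=1$.

\step{1. Early weight.} Suppose that $\tau\le1/2$ contributes at least $\Lambda/3$ to $Q$. Partition $(0,\min\{q,3/4\})$ into intervals $J$ whose lengths lie between one third and one half of their distance from its endpoints. Then $\sum_J|J|w(J)\ge c\Lambda$. The intervals $3J$ have bounded overlap, so their atom counts $n_J$ satisfy
\[
\sum_{J:\,w(J)>0}(n_J^{5/4}+M_0)\le Cn^{5/4}.
\]
For large $A$, Lemma~\ref{lem:amp} applies to some $J$. As $H-\tau\ge1/4$ on $3J$, the resulting chain from $0$ has gain at least $2$.

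\step{2. Weight near the right end.} Otherwise $U=-\log(1-q)\in(\log2,\infty]$. Since $q-\tau\le10\tau$ for $u\ge1/10$,
\[
\int_{[1/10,U)}(1-e^{u-U})\,dh\le10\Lambda,\qquad\int_{[\log2,U)}(1-e^{u-U})\,dh\ge2\Lambda/3 .
\]
Let $d_0$ be a small absolute constant. Suppose that $[U-d_0,U)$ contributes at least $\Lambda/3$ to the second integral. For $d=2^{-i}d_0$, $i\ge1$, let $a_d=h[U-2d,U-d)$. Then $\sum_d2da_d\ge\Lambda/3$. The terms with $a_d\le\Lambda/(12d_0)$ contribute at most $\Lambda/6$, and those with $da_d\le C_*$ contribute at most $2C_*n$. So some $d$ is of neither kind. Lemma~\ref{lem:link} on $[1/10,U]$ then has $r\ge c/d_0$, which gives gain at least $4$ for small $d_0$.

\step{3. The remaining case.} Now $h[\log2,U-d_0]\ge\Lambda/3$ and $h[1/10,U-d_0/2]\le C\Lambda/d_0$. Apply Proposition~\ref{prop:mass} with $u_-=1/10$, $u_+=U-d_0/2$ and $\omega=d_0/20$. If $U=\infty$, take $u_+$ finite and sufficiently large.

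In the last two cases, waiting until log-time $1/10$ leaves gain at least $4e^{-1/10}>2$.
\end{proof}

\section{Covering all iterates and the main theorem}\label{sec:main}
\begin{restated}
For every $\eta,\beta\in[0,\infty)^T$ there are $x_0$ and $f_\pm\in\mathscr F_{T+1}$, with minimum zero and initialization distance at most one, that give the same values and gradients along \eqref{eq:hb}. Both are at least $cT^{-s}$ on $x_0$ plus the span of the observed gradients, and their maximum is at least $cT^{-s}$ everywhere.
\end{restated}
\begin{proof}
Let $n=\max\{T,n_0\}$ and $\Lambda=An^s$. Fix $L\ge1$, and form $w$ from the step sizes $\eta_t/4$ and momenta $\beta_t+1/L$. In Steps 1--3, each trajectory leaves the origin at real time $-L$ with speed $1/L$. It therefore has norm one at time $0$.

Put $\sigma_1=0$. Let $\sigma_{j+1}$ be the first time with $Q[\sigma_j,\sigma_{j+1}]=\Lambda$, truncated at $\tau_T$. This gives finitely many intervals covering $[0,\tau_T]$.

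\step{1. Repeated doubling.} Fix one of these intervals $[\sigma_j,\sigma_{j+1}]$ and a deadline $H\ge\sigma_j$. Start with $p=-L$. While $Q[p,H]\ge\Lambda$, apply Proposition~\ref{prop:double} to the shortest $[p,q]$ with $Q[p,q]=\Lambda$, and replace $p$ by $p'$. Each round passes an atom, so the process stops at some $p=p(H)$ with $Q[p,H]<\Lambda$. After $i<j$ rounds we have $p\le\sigma_{i+1}$, so there are at least $j-1$ rounds.

Initially $\|z\|=(H+L)/L\ge1$. Lemma~\ref{lem:static} therefore gives an objective whose coordinate $\xi=\ip x{\e'}$ has velocity $v$ at time $p$, with $v(H-p)\ge2^{j-1}$.

\step{2. Converting motion into error.} For $i\ge0$ put $l=2^i(H-p)$. Form a separate objective by adding $\phi_\delta(\xi-\xi(p+l/2))$, where $\delta=vl/(100\Lambda)$. Since $\xi$ is nondecreasing, this term vanishes at the origin and does not change the trajectory up to time $p+l/2$. Afterwards the other terms can only increase the velocity of $\xi$, even beyond the deadline.

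Suppose that $l\le\tau-p\le2l$ and $Q[p,\tau]\le7\Lambda$. For $\tau'\in[p+l/2,\tau]$ we have $\tau-\tau'\le3(\tau'-p)$. Hence
\[
\xi(\tau)-\xi(p+l/2)\ge vl/2-3\delta Q[p,\tau]\ge0.29\,vl .
\]
Since $\phi_\delta(y)\ge\delta y-\delta^2/2$, the objective value at time $\tau$ is at least
\begin{equation}\label{eq:level}
\frac{(vl)^2}{400\Lambda}\ge\frac{4^{i+j}}{1600\Lambda}.
\end{equation}
We say that $H$ \emph{covers} the times $\tau\ge H$ with $Q[p(H),\tau]\le7\Lambda$.

\step{3. Two deadlines cover each interval.} We first note that, for $p\le p'\le\sigma\le\tau$ with $\sigma-p'\ge\tau-\sigma$,
\begin{equation}\label{eq:tent}
Q[p,\tau]\le3Q[p,\sigma]+3Q[p',\tau].
\end{equation}
Indeed, to the left of $(p'+\sigma)/2$ the integrand of $Q[p,\tau]$ is at most three times that of $Q[p,\sigma]$. To the right it is at most three times that of $Q[p',\tau]$.

Write $\sigma=\sigma_j$, $\sigma'=\sigma_{j+1}$ and $p=p(\sigma)$. If $Q[p,\sigma']\le7\Lambda$, the deadline $\sigma$ covers $[\sigma,\sigma']$. Otherwise it covers $[\sigma,\tau]$, where $Q[p,\tau]=7\Lambda$. Let $p'=p(\tau)$. Then $p'>p$, because $Q[p',\tau]<\Lambda$. If $p'\ge\sigma$, then $Q[p',\sigma']\le\Lambda$. If $p'<\sigma$, then \eqref{eq:tent} forces $\sigma-p'<\tau-\sigma$, and its mirror image gives
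\[
Q[p',\sigma']\le3Q[\sigma,\sigma']+3Q[p',\tau]\le6\Lambda .
\]
In both cases the deadline $\tau$ covers $[\tau,\sigma']$.

\step{4. One objective for all iterates.} Finitely many of these objectives cover all query times. Scale the trajectory with indices $(i,j)$ by $2^{-i-j}$, take the orthogonal sum, and divide the resulting function by $4$. We obtain a convex $\frac12$-smooth $f\ge0$ with $f(0)=0$. Its iterates use step sizes $\eta_t$, momenta $\beta_t+1/L$, and an extra displacement $x_0/L$ in the first update. Moreover,
\[
\|x_0\|^2\le2\sum_{i\ge0,\,j\ge1}4^{-i-j}<1,\qquad f(x_t)\ge2\epsilon,\quad\text{where }\epsilon=\frac1{12800\Lambda},
\]
by \eqref{eq:level}. For $t<T$ put $g_t=\nabla f(x_t)$, $y_t=x_t-g_t$, $F_t=f(x_t)-\|g_t\|^2/2$, and $\ell_t(y)=F_t+\ip{g_t}{y-y_t}$. We have $\|g_t\|^2\le f(x_t)$. Also, the standard inequality
\[
f(x)\ge f(x')+\ip{\nabla f(x')}{x-x'}+\tfrac12\|\nabla f(x)-\nabla f(x')\|^2
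\]
holds. Together they give
\begin{equation}\label{eq:data}
F_t\ge\epsilon,\qquad\ell_{t'}(y_t)\le F_t,\qquad\ell_t(0)\le0\qquad(t,t'<T).
\end{equation}
Projecting all points onto the span of the $g_t$ preserves \eqref{eq:data} and the recursion, so we may place the data in $\R^T$. They stay bounded as $L\to\infty$, because $\|\nabla f(x)\|\le\|x\|$. A subsequential limit satisfies \eqref{eq:data} and the exact recursion \eqref{eq:hb} with gradients $g_t$.

\step{5. Hiding the minimizer.} On $\R^T\times\R$, let $f_\pm$ be the Moreau envelope of
\[
F_\pm(y,r)=\max\bigl\{0,\ \max_t\ell_t(y),\ \epsilon(1\pm r)\bigr\}.
\]
By \eqref{eq:data}, $(g_t,0)\in\partial F_\pm(y_t,0)$. Both envelopes therefore have gradient $(g_t,0)$ and the same value at $(x_t,0)$. They vanish at $(0,\mp1)$, which is within $\sqrt2$ of $(x_0,0)$. Finally,
\[
f_\pm(x,r)\ge\epsilon(1\pm r)-\epsilon^2/2\ge\epsilon/2\qquad\text{whenever }\pm r\ge0 .
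\]
Scaling trajectories by $1/\sqrt2$ proves (a)--(c) with the bound $\epsilon/4\ge cT^{-s}$.
\end{proof}

\section{Conclusion}
For deterministic nonnegative schedules, the Heavy-Ball method has optimal worst-case rate $\Theta(T^{-\log_2(1+\sqrt2)})$ on smooth convex functions. Gradient descent already attains this rate with its last iterate. Neither momentum nor processing of the output improves it by more than a constant.

We have not tried to make the constant in the lower bound reasonable. The proof uses nonnegativity of both schedules, and it does not address negative, adaptive or randomized parameters.

\section*{AI disclosure}
This paper was written by an AI model. The proofs have not been independently refereed or machine-checked.

\appendix
\section{Verification of the relay constructions}\label{app:relay}
\subsection{Static realization}
\begin{proof}[Proof of Lemma~\ref{lem:static}]
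For an empty chain take $f=0$ and $\e'=\e$. Otherwise let relay $i$ act on $[u_i,u_i']$ and have data $(\e_i,\e_i',\phi_i)$. Identify $\e_i'$ with $\e_{i+1}$, make all other directions of different relays orthogonal, and let $P_i$ be the projection onto the $i$th space. Set
\[
f(x)=\sum_iD_i^2\,\phi_i\bigl((P_ix-c_i\e_i)/D_i\bigr).
\]
Consider the path on which term $i$ acts only during $[u_i,u_i']$. Recursively, let $c_i=\ip x{\e_i}$ and $D_i=\ip{z-x}{\e_i}$ at time $u_i$. The projection of this path on $[u_i,u_i']$ is a scaled translate of the trajectory in (R2), so the final displacement is $\Gamma D$. We check that term $i$ vanishes along the path outside its interval. The path is then the trajectory of $f$.

Before $u_i$, (R1) for relay $i-1$ shows that $P_ix=\xi\e_i$ with $\xi$ nondecreasing from $0$ to $c_i$. Thus term $i$ vanishes there, by (R1) for relay $i$. This also gives $f(0)=0$.

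After $u_i$, the coordinate $\ip z{\e_i}$ is nonincreasing, and its final value is at least $c_i$ by (R2). Since $dx/du=z-x$, we get $\ip x{\e_i}\ge c_i$ until the deadline. Applied to relay $i+1$, if there is one, this shows that $\ip x{\e_i'}$ never falls below its value at $u_i'$. The other coordinates of relay $i$ move freely after $u_i'$. So the argument of $\phi_i$ is a convex combination of the two zeros in (R2), plus a nonnegative multiple of $\e_i'$. By convexity and (R1), it is again a zero.

The remaining claims follow from (R1) for the last relay and from the fact that each direction occurs in at most two terms.
\end{proof}

\subsection{The Huber link}
\begin{proof}[Proof of Lemma~\ref{lem:link}]
Let $\xi$ be the scalar trajectory of $\phi_\delta$ from $(x,z)=(0,1)$. It is concave in real time and at most $1$. Scale real time so that $H-\tau=1$ at $u'$. The three thirds of $[u'-3d,u']$ then have real lengths in $[d,e^3d]$, and the middle one has $w$-weight at least $ca$.

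Suppose that $\xi(u')\ge0$, and let $m>0$ be the maximum of $\xi$ on $[u'-3d,u']$. By concavity, $\xi\ge cm$ on the middle third, and its slope drops by at most $2m/d$ there. Hence $ca\min\{\delta,cm\}\le2m/d$. If $C_*$ is large, the minimum must equal $\delta$. Thus $\delta<1$ and $m\ge cad\delta$.

It follows that $\xi(u')<0$ for $\delta=1$, whereas $\xi(u')>0$ for small $\delta$. Choose $\delta$ with $\xi(u')=0$. By \eqref{eq:log}, $\delta\ge(1-e^{u-u'})/P$. The final value of $z$ is $-r'$, where concavity gives $r'\ge cm/d\ge ca\delta\ge r$.

Let $\kappa=(1+r')^{-1/2}$, $\mathbf n=\kappa(\e-\sqrt{r'}\,\e')$, and $\phi(x)=\phi_{\kappa\delta}(\ip{\mathbf n}x)$. The component of the trajectory along $\mathbf n$ is $\kappa\xi$, and the orthogonal component moves freely. At time $u'$,
\[
z=\sqrt{r'}\,\e',\qquad x=(1-e^{u-u'})\,\frac{r'\e+\sqrt{r'}\,\e'}{1+r'} .
\]
Thus (R1) and (R2) hold, with $\Gamma\ge r'^{3/2}/(1+r')$. This expression is increasing in $r'$.
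\end{proof}

\subsection{Amplification}
\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Work in real time, scaled so that $3J=[0,3]$ and $w(J)=M$. Let $K=M^{c_0}$, with $c_0$ small and $M_0$ so large that $K\ge\log M\ge8$. Suppose that every chain on $[0,3]$ has velocity gain below $K$. Write $a\preceq b$ if $a\le K^Cb$ with $C$ independent of $c_0$, and $a\approx b$ if also $b\preceq a$. We use Sturm's separation and oscillation theorems for the three-term recurrence $x''=-\kappa xw$.

\step{1. Rebounds are relays.} Let $\psi\ge0$ be convex and $1$-smooth, with $\psi(0)=0$. Suppose that a trajectory leaves $0$ with velocity $v$ and returns with velocity $v'$, where
\begin{equation}\label{eq:rebound}
\ip v{v'}=-b^2<0,\qquad\ip{\nabla\psi}v\ge0\ge\ip{\nabla\psi}{v'}\ \text{ everywhere}.
\end{equation}
Add a coordinate on which $\psi$ does not depend, with velocity $b$. The vectors $(v,b)$ and $(v',b)$ are orthogonal. Taking $\e,\e'$ along them and rescaling gives a relay whose squared velocity gain is
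\begin{equation}\label{eq:reboundgain}
(\|v'\|^2+b^2)/(\|v\|^2+b^2).
\end{equation}

\step{2. A regular stretch.} Solve $x''=-xw/2$ with $x(\tau)=0$ and $x'(\tau)=1$. Let $\Phi(\tau)$ be the next zero, when it lies in $[0,3]$, and let $-r$ be the slope there. The map $\Phi$ is continuous and piecewise smooth. Differentiating in $\tau$ and using constancy of the Wronskian gives $\Phi'=r^{-2}$. With $\psi(x)=\max\{x,0\}^2/4$, Step 1 gives a relay of velocity gain $\sqrt r$. Chaining these relays shows that all iterates of $\Phi$ satisfy
\begin{equation}\label{eq:Phi}
(\Phi^j)'\ge K^{-4}
\end{equation}
where they are defined. Consequently, among the intervals between consecutive zeros of one solution, each is at least $K^{-4}$ times as long as any earlier one. We call these \emph{nodal intervals}.

If the solution starting at $\tau$ has no zero in $(\tau,\tau+3l)$, the first Dirichlet eigenvalue on that interval is at least $1/2$. A trapezoidal test function then gives
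\begin{equation}\label{eq:trap}
w[\tau+l,\tau+2l]\le4/l .
\end{equation}
Divide $J$ into $\lfloor\sqrt M/3\rfloor$ equal parts. One of them violates \eqref{eq:trap}. So some solution has a nodal interval of length $O(M^{-1/2})$ starting after time $1/2$. By \eqref{eq:Phi}, its earlier nodal intervals, and the incomplete one at $0$, have length $\preceq M^{-1/2}$.

Each nodal interval has an atom in its interior, so those shorter than $1/(6n)$ have total length at most $1/6$. Hence, for some $\ell\preceq M^{-1/2}$, those with lengths in $[\ell,2\ell]$ have total length at least $c/\log M$. Let $S$ be their convex hull. All nodal intervals in $S$ have lengths in $[K^{-4}\ell,2K^4\ell]$. If $\tau$ lies in one of them, say $[p,q]$, and $\Phi(\tau)$ is defined, then
\[
\Phi(\tau)-\tau\ge q-\tau+K^{-4}(\tau-p)\ge K^{-8}\ell .
\]
Put $l=7K^4\ell$. Let $S'$ be the interval of those $\tau$ for which $I=[\tau,\tau+l]$ lies in $S$ at distance at least $\ell$ from its ends. For small $c_0$ we have $|S'|\approx1$. Covering $I$ by short intervals and using \eqref{eq:trap} gives $w(I)\preceq1/l$.

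\step{3. Two modes.} Fix $\tau\in S'$. Let $\kappa_1<\kappa_2$ be the first two Dirichlet eigenvalues of $x''=-\kappa xw$ on $I$. Since $I$ contains two nodal intervals, $\kappa_2\le1/2$. Since $\max x^2\le l\int x'^2$, we have $\kappa_1\ge1/(lw(I))\succeq1$.

Normalize the eigenfunctions $x_1,x_2$ by $\int x_j'^2=1$, with initial slopes $\alpha_1,\alpha_2>0$. They have one and two nodal intervals respectively, so their final slopes are $-\alpha_1'$ and $\alpha_2'$, with $\alpha_j'>0$. On a nodal interval where $|x_j|$ has maximum $m$, both end slopes have magnitude between $m/l$ and $w(I)m\preceq m/l$. Adjacent nodal intervals share a slope. The normalization and the concavity of $x_1$ now give
\begin{equation}\label{eq:modes}
\alpha_j\approx\alpha_j'\approx l^{-1/2},\qquad|x_2|\preceq x_1\ \text{ on }I.
\end{equation}

Let $n_\tau$ be one plus the number of atoms in $I$. Put $\zeta=K^{-C'}$ and $\epsilon=\zeta/n_\tau$, with $C'$ a large absolute constant. Choose unit vectors $\mathbf u_1,\mathbf u_2\in\R^2$ with $\ip{\mathbf u_1}{\mathbf u_2}=-\epsilon$. Consider the path and forces
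\[
X=x_1\mathbf u_1+\zeta x_2\mathbf u_2,\qquad g=\kappa_1x_1\mathbf u_1+\zeta\kappa_2x_2\mathbf u_2,
\]
which satisfy $X''=-gw$. We claim that the forces at the atoms are gradients of a convex $1$-smooth function.

We have $g=B(X-g)$, where $B\mathbf u_j=\frac{\kappa_j}{1-\kappa_j}\mathbf u_j$. Write $B=B_0+E$, where $B_0$ is symmetric with eigenvalues at least $\kappa_1$ and $\|E\|\le C\epsilon$. For a cycle $y_1,y_2,\dots$ of at most $n_\tau$ points, with $d_i=y_i-y_{i+1}$,
\[
\sum_i\ip{By_i}{d_i}=\frac12\sum_i\ip{B_0d_i}{d_i}+\sum_i\ip{E(y_i-y_1)}{d_i}\ge\Bigl(\frac{\kappa_1}2-C\epsilon n_\tau\Bigr)\sum_i\|d_i\|^2\ge0 .
\]
So the pairs $(X-g,g)$ at the atoms, together with $(0,0)$, are cyclically monotone. By \citet{rock}, a finite cyclically monotone set of pairs lies in the subdifferential graph of a maximum of affine functions with exactly those slopes. Let $\psi$ be its Moreau envelope, normalized by $\psi(0)=0$. Then $\psi\ge0$, and $X$ is a trajectory of $\psi$.

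The end velocities are $v=\alpha_1\mathbf u_1+\zeta\alpha_2\mathbf u_2$ and $v'=-\alpha_1'\mathbf u_1+\zeta\alpha_2'\mathbf u_2$. By \eqref{eq:modes}, the first mode determines the signs of $\ip v{v'}$, $\ip gv$ and $\ip g{v'}$ when $C'$ is large. Thus \eqref{eq:rebound} holds. Moreover,
\[
\mathcal E(\tau):=\|v'\|^2-\|v\|^2=(\alpha_1'^2-\alpha_1^2)+\zeta^2(\alpha_2'^2-\alpha_2^2)+2\zeta\epsilon(\alpha_1\alpha_2+\alpha_1'\alpha_2').
\]

\step{4. Sliding the interval.} The numbers $1/\kappa_j$ are eigenvalues of the weighted Green matrix of $I$, so they are continuous in $\tau$. When no atom is at an endpoint, only the first and last linear pieces in the Rayleigh quotient depend on $\tau$. Differentiating gives $(\log\kappa_j)'=\alpha_j^2-\alpha_j'^2$. Hence the first two terms of $\mathcal E$ integrate over $S'$ to $O(\log K)$.

The third term is $\succeq1/(ln_\tau)$. Since $\int_{S'}n_\tau\,d\tau\le3+nl$, the Cauchy--Schwarz inequality gives
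\[
\int_{S'}\mathcal E\ge\frac{K^{-C}}{l+nl^2}-C\log K\succeq M^{1/5}
\]
for small $c_0$. Here we used $l\preceq M^{-1/2}$ and $n\le M^{4/5}$.

When $\mathcal E(\tau)>0$, \eqref{eq:reboundgain} and \eqref{eq:modes} show that the logarithmic velocity gain is $\succeq l\mathcal E(\tau)$. Take $\tau$ in a uniformly shifted progression of step $l$, and keep the relays with $\mathcal E(\tau)>0$. The expected logarithmic velocity gain of this chain is $\succeq M^{1/5}$. For small $c_0$ this exceeds $\log K$, a contradiction.
\end{proof}

\section{Threshold selection and lossless trajectories}\label{app:select}
\subsection{The Silver inequality}
\begin{proof}[Proof of Lemma~\ref{lem:silver}]
Let $\varphi_0(x)=x^\theta-\chi\log x$, and define $D_0$ on $(0,\infty)^2$ from $\varphi_0$ as $D$ is defined from $\varphi$. With $q=2-\sqrt2<1$, the minimum of $\varphi_0$ is $q(1-\log q)>0$, attained at $x^\theta=q$. This proves the first claim. Since $\varphi_0$ increases on $[1,\infty)$, we have $D(x,y)\ge D_0(\bar x,\bar y)$. It therefore suffices to treat $D_0$.

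For $x\le y$,
\[
D_0(x,y)\ge\varphi_0(x)-\min\{(x+1)^\theta,\ \theta(x+1)y^{\theta-1}\}.
\]
Consider in turn small $x$, large $x$, and bounded $x$ with large $y$. This shows that $D_0\ge c(1+\min\{x,y\}^\theta)$ outside a compact subset of $(0,\infty)^2$.

Next, $x^2\varphi_0''(x)=\chi-\theta(1-\theta)x^\theta$. So $\varphi_0'$ strictly increases up to some $x_*$ and then strictly decreases. At a critical point of $D_0$, the function $\varphi_0'$ takes the same value at $x$, $y$ and $x+y+1$. Thus $x=y<x_*<2x+1$. On this range $\varphi_0'(x)-\varphi_0'(2x+1)$ is strictly increasing, so there is at most one critical point.

Direct substitution gives $\varphi_0'(\rho)=\varphi_0'(\rho^2)=\sqrt2\theta/\rho$ and $D_0(\rho,\rho)=0$. Hence $(\rho,\rho)$ is the unique minimizer. The Hessian there is positive definite, because $\varphi_0''(\rho)>0>\varphi_0''(\rho^2)$. Compactness completes the proof.
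\end{proof}

\subsection{Five partitions}
\begin{proof}[Proof of Lemma~\ref{lem:five}]
\step{1. One unit.} Let the block have mass $X$, with fine blocks of masses $x_1,\dots,x_4$ separated by $b_1,b_2,b_3$. \emph{Group} $i$ consists of the $i$th fine block and the entry after it.

For each $\pi$, define a scalar trajectory starting at $1$. Its gradient $g_i^\pi$ on group $i$ changes only after groups $i\in\pi$, and the position is zero at the end of fine block $i$ for $i\in\pi\cup\{4\}$. These rules determine the trajectory, and $g_4^\pi=(-1)^{|\pi|}o_\pi$. Before each entry, the position is a nonnegative multiple of the gradient.

Form vectors in $\R^5$ from these trajectories. Give $\R^5$ the inner product with weights proportional to $m_\pi/o_\pi$ and summing to one. The initial point $\e=(1,\dots,1)$ is a unit vector, and $\|g_4\|=\delta$. The position before any entry of group $i$ is $y=Y_i+rg_i$, where $r\ge0$ and $Y_i$ is the position at the end of fine block $i$. We claim that
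\begin{gather}
\ip y{g_i}\ge\max\{0,\ip y{g_j}\},\label{eq:f1}\\
\ip\e{g_j}\ge0,\qquad\ip\e{g_4}=0,\qquad\ip y{g_4}\ge0,\label{eq:f2}\\
\ip{g_j}{g_4}\ge-\delta^2/4,\qquad0\le\ip y\e\le X\ip y{g_i}.\label{eq:f3}
\end{gather}

Up to scale, $(x_1,b_1,x_2,b_2,x_3,b_3,x_4)$ is within $O(\varepsilon_0)$ of $(1,\rho^{-1},1,1,1,\rho^{-1},1)$. At that point every $o_\pi$ equals $1/X$, and
\[
\begin{array}{c|rrrr}
\pi&Xg_1^\pi&Xg_2^\pi&Xg_3^\pi&Xg_4^\pi\\\hline
\varnothing&1&1&1&1\\
\{2\}&\rho&\rho&-1&-1\\
\{1,2\}&\rho^2&-\rho&1&1\\
\{2,3\}&\rho&\rho&-\rho&1\\
\{1,2,3\}&\rho^2&-\rho&\rho&-1
\end{array}
\]
To two decimals, this gives
\[
6X^2\bigl(\ip{g_i}{g_j}\bigr)_{i,j}=
\begin{pmatrix}86.43&-9.66&10.24&-1.41\\-9.66&30.14&-17.90&-1.41\\10.24&-17.90&15.66&-0.83\\-1.41&-1.41&-0.83&6\end{pmatrix}.
\]
Strict inequalities at this point persist for small $\varepsilon_0$. The equalities used below hold for all masses.

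Each diagonal entry is the strict maximum of its row, so it suffices to check $\ip{Y_i}{g_i-g_j}\ge0$ for \eqref{eq:f1}. We have $Y_4=0$. The vector $Y_2$ is supported on $\pi=\varnothing$, where all four gradients agree. Also $\ip{Y_1}{g_1-g_2}=\ip{Y_3}{g_3-g_4}=0$, because one factor vanishes in each coordinate. At the Silver point, $Y_1$ and $Y_3$ are positive multiples of $(2,\sqrt2,0,\sqrt2,0)$ and $(1,-1,1,0,0)$. Their inner products with $g_1,\dots,g_4$ are positive multiples of
\[
(12.24,\ 12.24,\ -4.24,\ 0.59)\qquad\text{and}\qquad(2,\ -6.24,\ 4,\ 4).
\]
This proves \eqref{eq:f1}.

The table gives $\ip\e{g_1},\ip\e{g_2}>0$. For all masses, $\ip\e{g_4}$ is proportional to $(1-2+1)+(1-1)=0$, and $\ip\e{g_3}$ is proportional to $(1-2+1)-(x_4/b_3)(1-1)=0$. Thus $\ip y\e$ decreases to zero and vanishes on groups $3$ and $4$. Since $\ip{g_j}{g_4}<0$ for $j\le3$, the quantity $\ip y{g_4}$ increases from zero through the first three groups. On the fourth it equals $r\delta^2$. This proves \eqref{eq:f2}.

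The first part of \eqref{eq:f3} follows from $1.42<6/4$. The last inequality needs checking only for $i\le2$. There it holds in each coordinate, because $Xg_i^\pi$ is negative, exactly one, or greater than one.

\step{2. Consecutive units.} After the final checkpoint, of mass $a$, the position is $a\delta\,\e_+$, where $\e_+=-g_4/\delta$ is orthogonal to $\e$. Use $\e_+$ as the initial direction of the next unit, scale that unit by $a\delta$, and take its other directions orthogonal to all earlier ones. Nonadjacent units then lie in orthogonal spaces.

Let $y',g'$ be a position and its gradient in the next unit, whose block has mass $X'\le4a$. By \eqref{eq:f2}, $\ip y{g'}=\ip y{\e_+}\ip{\e_+}{g'}\le0$. By \eqref{eq:f3},
\[
\ip{y'}{g_j}=\ip{y'}{\e_+}\ip{\e_+}{g_j}\le\frac\delta4\ip{y'}{\e_+}\le\frac{a\delta}{X'}\ip{y'}{\e_+}\le\ip{y'}{g'} .
\]
This proves \eqref{eq:core}. The statements about norms follow from the construction, because $X$ is comparable to $\lambda$ in every Silver block.
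\end{proof}

\subsection{Averaging over thresholds}
\begin{proof}[Proof of Proposition~\ref{prop:select}]
Put $k_0=\log\lambda_0$, $\hat a_v=\min\{a_v,\bar\lambda\}$, and
\[
S=\sum_{0<a_v\le\bar\lambda}a_v^\theta D\Bigl(\frac{x_v}{a_v},\frac{y_v}{a_v}\Bigr),\qquad
G(\lambda)=\sum_{a_j>\lambda}\log\frac{a_j}\lambda-\sum_B\log\max\Bigl\{\frac{X_B}\lambda,\frac13\Bigr\}.
\]

\step{1. Integrate the potential.} We have $V(\lambda)=\sum_B\max\{X_B,\lambda/3\}^\theta+\chi\lambda^\theta G(\lambda)$ and $V(0+)=0$. Between merges, if $m$ blocks have mass below $\lambda/3$, then $\lambda G'=1-m$. Since $3^{-\theta}<1/2<2-\sqrt2$,
\[
\frac{dV}{d(\lambda^\theta)}=3^{-\theta}m+\chi G+(2-\sqrt2)(1-m)\le\chi G+1 .
\]
At merge $v$, the potential drops by $a_v^\theta D(x_v/a_v,y_v/a_v)\ge0$. Hence
\[
\chi\int_0^{\bar\lambda}G\,d(\lambda^\theta)\ge V(\bar\lambda)+S-\bar\lambda^\theta,\qquad
\chi\int_0^{\bar\lambda}G(\rho^i\lambda)\,d(\lambda^\theta)\ge-\bar\lambda^\theta\quad(i=1,2).
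\]
Let $\bar G(\lambda)=\frac13G(\lambda)+\frac12G(\rho\lambda)+\frac16G(\rho^2\lambda)$. For $\lambda\le\lambda_0$, applying \eqref{eq:Vcontrols} at $\lambda_0^2$ gives
\[
\bar G(\lambda)\le(n+1)\log(3\lambda_0^2/\lambda)+CV_*\lambda_0^{-2\theta}.
\]
From now on, integrals are over $\lambda_0<\lambda<\bar\lambda$, with respect to $d(\lambda^\theta)$. For large $\lambda_0$ we have shown that
\begin{equation}\label{eq:Gbar}
\int\bar G\ge c(V_*+S)-C(\lambda_0)n .
\end{equation}

\step{2. Compare the scores.} Splitting every coarse block at threshold $\rho^i\lambda$ would give total score at least $G(\rho^i\lambda)-\log3$. On a block that is not Silver, the chosen score is at least any weighted mean of the three alternatives.

On a Silver block, put $\Psi(t)=\log\sum_\pi m_\pi o_\pi^t$. Then $\log\delta=(\Psi(1)-\Psi(-1))/2$ by \eqref{eq:delta}. The numbers $\log o_\pi$ differ by $O(\Delta)$, where $\Delta$ is the largest of the three values $\Delta_v$. Hence $|\Psi'''|\le C\Delta^3$. Using $o_{\{1,2\}}o_{\{2,3\}}=o_{\{2\}}o_{\{1,2,3\}}$, we obtain
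\[
\log\delta\ge\Psi'(0)-C\Delta^3=\tfrac13\log o_{\{1,2,3\}}+\tfrac12\log o_{\{2\}}+\tfrac16\log o_\varnothing-C\Delta^3 .
\]
Let $\Delta_v^*=1$ if $v$ is the root or $a_v>\bar\lambda$, and $\Delta_v^*=\Delta_v$ otherwise. By Lemma~\ref{lem:silver} and \eqref{eq:Vcontrols},
\begin{equation}\label{eq:dev}
\sum_v(\Delta_v^*)^2\hat a_v^\theta\le C(V_*+S).
\end{equation}
An entry $v$ contributes a cubic error only for $\lambda<\hat a_v$. Thus
\begin{equation}\label{eq:Sigma}
\int\Sigma\ge\int\bar G-Cn-C\varepsilon_0(V_*+S).
\end{equation}
Fix $\varepsilon_0$ so small that the last term is at most half of the positive term in \eqref{eq:Gbar}.

\step{3. Spread the deviation bound to neighbors.} Let $\bar\Delta_v$ be the maximum of $\Delta_u^*$ over internal nodes $u$ within tree distance three of $v$. We claim that
\begin{equation}\label{eq:devbar}
\sum_v\bar\Delta_v^2\hat a_v^\theta\le C(V_*+S).
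\end{equation}
Call $u$ \emph{balanced} if $\Delta_u^*\le1/10$. Then $X_u\le6a_u$ and $x_u,y_u\in[2a_u,3a_u]$, so adjacent balanced nodes have comparable masses. If all nodes within distance three of $v$ are balanced, charge the term of $v$ to the maximizing node in \eqref{eq:dev}.

Otherwise let $u$ be a nearest unbalanced node. If $u$ is $v$ or an ancestor of $v$, then $\hat a_u\ge\hat a_v$, and we charge $u$. If not, the parent of $u$ is balanced, $a_u\le\bar\lambda$, and $X_u\ge ca_v$. When $X_u\le10a_u$, we again charge $u$.

In the remaining case, descend from $u$ through the heavier child for as long as the current node $u'$ is internal and satisfies $X_{u'}>10a_{u'}$. Summing over this path gives
\[
X_u\le\sum_{u'}\bigl(11a_{u'}+\min\{x_{u'},y_{u'}\}\bigr).
\]
Each $u'$ on it has $\Delta_{u'}=1$. By Lemma~\ref{lem:silver}, $X_u^\theta$ is at most $C$ times the contribution of the path to $S$. Paths from different such nodes $u$ are disjoint, because their parents are balanced. Each $u$ is charged a bounded number of times. This proves \eqref{eq:devbar}.

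\step{4. Count the runs.} Let $N'(\lambda)$ be the number of fine blocks outside Silver blocks. Then
\[
N_{\rm run}\le2N'+1+k^{-0.6}N.
\]
By \eqref{eq:Vcontrols}, $\int k^{-1.2}N\le Ck_0^{-0.2}V_*$.

Consider a block with parent $v$ in the tree. It can be a fine block only for $\lambda<a_v$. Suppose that $\bar\Delta_v\le\varepsilon_0$. Near $v$, the masses $a$ of a parent and its child have ratio $\rho+O(\bar\Delta_v)$. So the block can be fine only for $\lambda\ge(1-C\bar\Delta_v)a_v/\rho$. Moreover, for
\[
(1+C\bar\Delta_v)a_v/\rho<\lambda<(1-C\bar\Delta_v)a_v,
\]
the parent $v'$ of $v$ forms a coarse block satisfying the first two Silver conditions. The checkpoint before it, if any, is an ancestor of $v'$, so its mass is at least $(1/\rho-C\varepsilon_0)X_{v'}>X_{v'}/4$. Hence this coarse block is Silver unless it is the last one. That exception affects at most four fine blocks per threshold.

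The other thresholds at which our block is fine have $d(\lambda^\theta)$-measure $O(\bar\Delta_va_v^\theta)$. If $\bar\Delta_v>\varepsilon_0$, we simply count all $\lambda<\hat a_v$. Altogether,
\[
\int k^{-0.6}N'\le Cn+\frac C{\varepsilon_0}\sum_{\hat a_v>\lambda_0}\bar\Delta_v\,\hat a_v^\theta(\log\hat a_v)^{-0.6}.
\]
Summing \eqref{eq:Vcontrols} over dyadic ranges gives $\sum_{\hat a_v>\lambda_0}\hat a_v^\theta(\log\hat a_v)^{-1.2}\le Ck_0^{-0.2}V_*$. By the Cauchy--Schwarz inequality and \eqref{eq:devbar},
\[
\int k^{-0.6}N_{\rm run}\le Cn+Ck_0^{-0.1}(V_*+S).
\]
Together with \eqref{eq:Gbar} and \eqref{eq:Sigma}, this proves the proposition for large $\lambda_0$.
\end{proof}

\section{Realization of a good run}\label{app:good}
We prove Lemma~\ref{lem:good}. Let $a_1,\dots,a_{L+1}$ be the window masses of a good run, and put $R=e^{k^{0.9}}$. All estimates assume that $\lambda_0$ is large.

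\subsection{A trajectory with strict margins}
\begin{lemma}\label{lem:plan}
There are orthonormal vectors $\e,\e'$, finitely many affine functions called \emph{pieces}, and a sequence $y_1=\e$, $y_{j+1}=y_j-a_jg_j$, with the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item Each piece is nonpositive at $0$. Its slope $g$ satisfies $\|g\|\le R/\lambda$ and $\ip g\e\ge0\ge\ip g{\e'}$.
\item For $j\le L+1$, a piece of slope $g_j$ exceeds zero and all other pieces at $y_j$ by at least $1/(R\lambda)$.
\item Write $-a_{L+1}g_{L+1}=\Gamma\e'+\mathbf b$ with $\mathbf b\perp\e'$. Then $\log\Gamma\ge\text{score}-Ck^{-0.6}$, $\Gamma\ge1/R$, and $\ip{y_{L+2}}\e\ge1/R$.
\item All pieces are at most $-1/(R\lambda)$ at $y_{L+1}+t\e'+t'\mathbf b$, for $t\ge0$ and $t'\ge2k^{-3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\varsigma=k^{-13}/\lambda$. First suppose that the run is a plain unit whose block has mass $X\le\lambda k^{-30}$. Take one piece, with slope $g=\varsigma\e-3\e'/\lambda$ and value $k^{-3}\varsigma^2a_{L+1}$ at $y_{L+1}$. By (G1), its value at the origin is $k^{-3}\varsigma^2a_{L+1}+X\|g\|^2-\varsigma<0$, and $\ip{y_{L+2}}\e\ge1-k^{-3}$. The other properties are immediate, with $\Gamma=3a_{L+1}/\lambda$.

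In all other cases, start from a trajectory $y_j^0,g_j^0$ satisfying \eqref{eq:core}. For a Silver run use Lemma~\ref{lem:five}. For a plain unit take $g_j^0=y_1^0/X$. Put $\delta=\|g_{L+1}^0\|$ and $\mathbf u=g_{L+1}^0/\delta$. Then $\log(a_{L+1}\delta)$ is at least the score. With $R_0=e^{k^{0.62}}$, condition (G1) and the bound on the length of a run give
\[
R_0^{-1}\le\lambda\|g_j^0\|\le R_0 .
\]
Let the \emph{final group} be the whole plain unit, or group $4$ of the last Silver unit. It has mass at least $\lambda k^{-30}$ before its checkpoint.

\step{1. Turn the last gradient.} Let $\e'$ be a fresh direction. Put $r_j=a_j+\dots+a_L$, $r_*=\lambda e^{-k^{0.65}}$ and $\lambda_1=\lambda e^{-k^{0.8}}$. On the final group we construct vectors $\gamma_j$ of norm at most one, in the quadrant spanned by $\mathbf u$ and $-\e'$. They start at $\mathbf u$ and end at $-(1-O(k^{-0.6}))\e'$. They change at most $m=\lceil k^{0.6}\rceil$ times, and only after windows $j\le L$ with $a_j>\lambda_1$ and $r_{j+1}\le r_*$. We call such windows \emph{eligible}. Finally, $\tilde y_j=\sum_{i=j}^La_i\gamma_i$ satisfies
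\begin{equation}\label{eq:turn}
\ip{\tilde y_j}{\gamma_j}\ge\ip{\tilde y_j}{\gamma_i}\ge0\quad\text{for all $i,j$ in the final group.}
\end{equation}

If some eligible $j$ has $a_j\ge r_{j+1}$, switch from $\mathbf u$ to $-\e'$ after that window. Then \eqref{eq:turn} holds, because $r_i-r_{j+1}\ge r_{j+1}$ for $i\le j$.

Otherwise $r_j\le2r_{j+1}$ for all eligible $j$. Let $4\lambda e^{-k^{0.7}}\le r\le r_*$. By (G3), the range $[r/2,r]$ meets $[r_{j+1},r_j]$ for some eligible $j$, and then $r_{j+1}\in[r/4,r]$. Apply this with $r=r_*m^{-2i}$, $1\le i\le m$, to obtain switching windows $j_1<\dots<j_m$.

Put $\vartheta=\pi/(2m)$. After the $i$th switch, use a vector $\gamma^{(i)}$ at angle $i\vartheta$ from $\mathbf u$. Choose the lengths backward so that $\gamma^{(i-1)}-\gamma^{(i)}$ is orthogonal to $\tilde y_{j_i+1}$. Inductively, the later lengths agree within a factor of two. The angle of $\tilde y_{j_i+1}$ is therefore $i\vartheta+\epsilon_i$, with $0\le\epsilon_i\le C/m^2\le\vartheta$. Hence
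\[
\frac{\|\gamma^{(i)}\|}{\|\gamma^{(i-1)}\|}=\frac{\cos(\vartheta+\epsilon_i)}{\cos\epsilon_i}\in[\cos2\vartheta,1].
\]
Any product of these ratios is $1-O(1/m)$, which closes the induction. Normalize $\gamma^{(0)}=\mathbf u$.

The angle of $\tilde y_j$ is nondecreasing in $j$ while this vector is nonzero. So $\ip{\tilde y_j}{\gamma^{(i-1)}-\gamma^{(i)}}$ is nonnegative for $j\le j_i$ and nonpositive for $j>j_i$. This proves \eqref{eq:turn}.

\step{2. The main pieces.} Replace $g_j^0$ by $\delta\gamma_j$ on the final group. Positions change by at most $2\delta r_*$. In particular, the new position $\mathbf p$ before the last checkpoint has $\|\mathbf p\|\le2\delta r_*$, and positions in the final group are $\mathbf p+\delta\tilde y_j$.

Take one affine function for each stretch of constant gradient: $\ip{g_j^0}y$ before the final group, and $\delta\ip{\gamma_j}{y-\mathbf p}$ within it. By \eqref{eq:core} and \eqref{eq:turn}, the function belonging to a position is nonnegative there. It also dominates the other functions on the same side of the start of the final group. It dominates those on the opposite side up to an error
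\[
E=CR_0^2r_*/\lambda^2\le k^{-40}/\lambda .
\]
Indeed, at an unchanged position $y$ this follows from \eqref{eq:core}, since $\delta\ip{\gamma_j}y$ is $\ip{g_{L+1}^0}y$ times a number in $[0,1]$. At a changed position, $\|y\|\le3\delta r_*$, so all values are $O(R_0\delta r_*/\lambda)$. Likewise, all these functions are at most $E$ at the origin and at $\mathbf p+t\e'$ for $t\ge0$.

\step{3. Make the comparisons strict.} There are $q\le k$ stretches. Add a fresh coordinate $\xi$, starting at $1/k$, with gradient $(q+1-i)\varsigma$ on stretch $i$. By (G1), it moves by at most $k^{-2}$ in total. For $i<q$, let $\xi_i$ be the midpoint of its move in the last window of stretch $i$. Let $\xi_q$ be the point a fraction $k^{-3}$ of the way through its move in window $L+1$. To the $i$th function of Step 2, add
\[
\varsigma\sum_{i'=i}^q(\xi-\xi_{i'}).
\]
These sums are the pieces.

At a position in stretch $i$, the term $\xi-\xi_{i'}$ is positive for $i'\ge i$ and negative for $i'<i$. So the added function belonging to this position exceeds every other one by at least $\varsigma^2\lambda_1/2$. It exceeds zero by at least $k^{-3}\varsigma^2\lambda$. Across the start of the final group, the margin is at least $\varsigma^2\lambda/2>2E$, since the separating window has mass above $\lambda$. This gives (P2).

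At the origin the added functions are at most $-\varsigma/(2k)$. At the points in (P4) they are at most $-k^{-3}\varsigma^2\lambda$. Both bounds are below $-2E$. Let $\e$ be the direction of the initial point $(y_1^0,1/k)$. The sign conditions in (P1) follow from \eqref{eq:core} and the construction. Also,
\[
\ip{y_{L+2}}{(y_1^0,1/k)}\ge k^{-2}/2-\|\mathbf p\|\ge k^{-2}/4 .
\]
The displacement along $\e'$ at the last checkpoint is $(1-O(k^{-0.6}))a_{L+1}\delta$. Scaling the trajectory by $(1+k^{-2})^{-1/2}$ completes the proof.
\end{proof}

\subsection{Heavy Ball follows this trajectory}
\begin{proof}[Proof of Lemma~\ref{lem:good}]
Let $\phi$ be the Moreau envelope of the maximum of zero and the pieces in Lemma~\ref{lem:plan}. It satisfies (R1), and $\|\nabla\phi\|\le R/\lambda$. By (P2),
\begin{equation}\label{eq:flat}
\nabla\phi(x)=g_j\quad\text{whenever}\quad\|x-y_j\|\le1/(4R^2),
\end{equation}
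because the same piece is still maximal at $x-g_j$.

\step{1. Locate the mass.} By (G4), the heavy intervals in the neighborhood form \emph{clusters} of length at most $4d$, separated by more than $\nu k$. We identify each cluster with its convex hull. Outside the clusters, any interval of length at most $1/2$ in the cells or windows considered below has mass at most $\lambda^{1-2\nu}$. Call a cluster \emph{major} if its mass is at least $\lambda^{1-\nu}$.

Consider a mark that bounds a window of the run or the preceding checkpoint window. No major cluster comes within $\omega/5$ of it. Otherwise that cluster would lie in the lighter half of the cell, while the other half would meet no cluster and have mass at most $\lambda^{1-2\nu}$.

In particular, each of the checkpoint windows at the two ends of the run contains one major cluster, which carries all but $\lambda^{1-2\nu}$ of its mass. Define the \emph{cut time} of such a window to be $k^{-2}$ after the right end of that cluster. Let $u_0$ be the cut time of the preceding checkpoint, or the start of the first inner window if this is the first run. Let $u_1$ be the cut time of the last window. These times have the properties stated in the lemma.

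\step{2. Exceptional times.} Call a time in $(u_0,u_1]$ \emph{exceptional} if it lies within $\nu k$ after the end of a major cluster. For the first run, also include the times within $\nu k$ after $u_0$. No heavy interval meets this set, by (G4) and the observation following \eqref{eq:bonus}. By (G1), there are at most $k^{10}\lambda^\nu$ major clusters. So the exceptional times have total mass at most $Ck^{11}\lambda^{1-\nu}$. They include the part of the preceding checkpoint window that follows $u_0$.

\step{3. Induction over the atoms.} Start from $(x,z)=(0,\e)$ at $u_0$. We claim that the gradient equals $g_j$ at every nonexceptional atom $u$ in window $j$. Assume this for earlier atoms, and let $b$ be the left end of window $j$. Only exceptional atoms can have produced a discrepancy, so
\[
\|z(b)-y_j\|\le CRk^{11}\lambda^{-\nu}.
\]
By \eqref{eq:log},
\begin{equation}\label{eq:lag}
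x(u)-z(b)=-e^{u_0-u}\e+\int_{(u_0,b]}e^{v-u}g\,dh-\int_{(b,u)}(1-e^{v-u})g\,dh .
\end{equation}
The first term has norm at most $2d$. A major cluster containing $u$ lies in window $j$, and its kernel in \eqref{eq:lag} is at most $4d$. All earlier major clusters precede $u$ by at least $\nu k$, so their kernel is at most $d$. The remaining mass is $O(\lambda^{1-\nu})$ per unit of log-time. Therefore
\[
\|x(u)-y_j\|\le CRk^{11}\lambda^{-\nu}\le\lambda^{-\nu/2}\le1/(4R^2).
\]
The claim now follows from \eqref{eq:flat}.

\step{4. The final state.} The cluster in the last window is nonexceptional and carries all but $\lambda^{1-2\nu}$ of the mass $a_{L+1}$. Put $t=1-e^{-k^{-2}}\ge2k^{-3}$. The same estimates, with \eqref{eq:lag} evaluated at $u_1$, give
\[
z(u_1)=y_{L+1}+\Gamma\e'+\mathbf b+O(\lambda^{-\nu/2}),\qquad
x(u_1)=y_{L+1}+t(\Gamma\e'+\mathbf b)+O(\lambda^{-\nu/2}).
\]
The errors are much smaller than $R^{-2}$, so (P3) and (P4) imply (R2). The gain is $e^{-k^{-2}}\Gamma+O(\lambda^{-\nu/2})$. Since $\Gamma\ge1/R$, its logarithm is at least the score minus $C_1k^{-0.6}$.
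\end{proof}
\end{document}
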